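# Tight Bounds on the Generation of Clique-Facets of the Three-Index Assignment Polytope

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear programming relaxation of the axial 3-index assignment problem of order $n$ can be strengthened by $\Theta(n^6)$ facet-defining clique-inequalities. We study the cutting plane method that solves the current linear program (breaking ties lexicographically), adds violated clique-inequalities, and repeats until none is violated. With the separation procedure of Balas and Saltzman, or with one most violated inequality per round, the method can generate a constant fraction of all these inequalities, on instances that a single one of them would solve. In the worst case, every rule for choosing among the violated inequalities needs $\Omega(n)$ rounds. Every rule that sees only the primal solutions, even a randomized one, needs an expected $\Omega(n^2)$ inequalities in the worst case. A simple rule attains both bounds up to constant factors. Its analysis rests on the fact that, for every objective function, fewer than $8n$ clique-inequalities give the same bound as all of them.

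## 1. Introduction

Let $I,J,K$ be disjoint $n$-sets, $n\ge4$, and let $S=I\times J\times K$. We identify a triplet with the set of its three elements, and write $x(T)=\sum_{s\in T}x_s$ for $T\subseteq S$. The *axial three-index assignment problem*, AP3, is

$$\min\Big\{cx \;\Big|\; \sum_{s\ni r}x_s=1\ \ \forall\, r\in I\cup J\cup K,\quad x\in\{0,1\}^S\Big\}.$$

Let $P$ be the feasible set of its linear programming relaxation, and $P_I$ the convex hull of its solutions.

A *clique* is a maximal set of pairwise intersecting triplets. Balas and Saltzman [2] showed that, apart from the supports of the equations, cliques come in two kinds. A clique of *class 2* is the set $C(s)$ of all triplets sharing at least two elements with a given triplet $s$, its *centre*. A clique of *class 3* has the form

$$\{(i,j,k),\ (i,j',k'),\ (i',j,k'),\ (i',j',k)\},\qquad i\ne i',\ j\ne j',\ k\ne k'. \tag{1.1}$$

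Let $Q$ be the set of these $n^3+n^3(n-1)^3/4$ cliques. The inequalities $x(C)\le1$, $C\in Q$, define distinct facets of $P_I$ [2]. We say that $x$ *violates* $C$ if $x(C)>1$.

The same paper gives an $O(n^4)$ procedure for finding a clique violated by a given $x\in P$. Class 2 is enumerated. For class 3, the triplets with $x_s>1/4$ are scanned in order of nonincreasing $x_s$, and the scan stops at the first violated clique containing the current triplet.

Such a procedure is naturally used as follows. For $F\subseteq Q$, let
$$P(F)=\{x\in P\mid x(C)\le 1\ \ \forall\, C\in F\},$$
and let $LP(F)$ be the problem of minimizing $cx$ over $P(F)$. The value of $LP(Q)$ is the *clique bound*. The *cutting plane method* starts with $F=\emptyset$ and repeats two steps.

1. Let $x$ be the lexicographically smallest optimal solution of $LP(F)$. If $x\in P(Q)$, stop.
2. Add to $F$ a nonempty set of cliques violated by $x$.

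An execution of step 2 is a *round*, the cliques added are *cuts*, and a way of choosing them is a *rule*. A rule is *oblivious* if its choices depend only on $n$, the solutions $x$ found so far, its own earlier choices, and random bits. No limit is placed on its running time or memory.

Later work has concentrated on the cost of a single round and on further facets. Balas and Qi [1] reduced the separation time to $O(n^3)$, and Dokka, Mourtos and Spieksma [8] gave algorithms that exploit the sparsity of $x$. Other facets are described in [10], and an algorithm using facet inequalities in [3].

Much less is known about the number of rounds. Dadush et al. [6] note that the standard cutting plane loop has no general quantitative convergence guarantee. It can be exponentially slow for general convex functions [12, Section 3.3]. For perfect matchings, Chandrasekaran, Végh and Vempala [4] give a cut selection that needs $O(n\log n)$ rounds. For the cliques of AP3 we know of no earlier worst-case lower bounds, and of only the generic upper bounds. These are $|Q|=O(n^6)$ rounds for any rule, and $O(n^3)$ rounds, by an argument of Clarkson [5], when all violated cliques are added.

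In this paper we determine the worst-case orders of magnitude. Section 2 shows that fewer than $8n$ cliques always give the clique bound, and that an oblivious rule reaches this bound with $O(n)$ rounds and $O(n^2)$ cuts. Section 3 provides a tool for constructing instances. In section 4 we show that the procedure of [2], and likewise the choice of a most violated clique, can take $\Omega(n^6)$ rounds. Finally, in section 5 we prove that in the worst case every rule needs $\Omega(n)$ rounds and every oblivious rule needs $\Omega(n^2)$ cuts.

In our examples every $LP(F)$ has a unique optimum. Hence tie-breaking plays no role in them, and the clique bound is not reached before the method stops. The examples use costs of widely different magnitudes, and we make no claim about typical instances.

We will use one standard fact, the *perturbation principle*. Let $f_1,\dots,f_q$ be linear functions. For all sufficiently small $\varepsilon>0$, and for all $F$ at once, the minimizers of $\sum_l\varepsilon^lf_l$ over $P(F)$ are exactly the lexicographic minimizers of $(f_1,\dots,f_q)$. This holds because the polytopes $P(F)$ have finitely many vertices in all.

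## 2. Small Sufficient Sets of Cliques

The six elements in (1.1) span eight triplets, four of which lie outside the clique. The four cliques of class 2 centred at these will be called the *companions* of (1.1).

Given $x\in P$, a clique $C$ of class 3 is *dominant* if it is violated and $x(C)\ge x(D)$ for each companion $D$ of $C$. Let $V(x)$ consist of the violated cliques of class 2 and the dominant cliques of class 3. The next two lemmas refine the counting of large components in [2, Lemma 4.1].

**Lemma 2.1.** Every $x\in P$ violates fewer than $3n$ cliques of class 2.

*Proof.* Suppose two distinct centres share a pair of elements, say $s=(i,j,k)$ and $s'=(i,j,k')$. Each triplet of $C(s)\cup C(s')$ contains $i$ or $j$, and each triplet of $C(s)\cap C(s')$ contains both. The equations for $i$ and $j$ therefore give $x(C(s))+x(C(s'))\le2$. Thus a pair of elements lies in the centre of at most one violated clique.

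Define the weight of a pair as the sum of $x_t$ over the triplets $t$ containing it. The weights of all pairs add up to $3n$. The three pairs in $s$ have total weight at least $x(C(s))$, which exceeds 1 if $C(s)$ is violated. ||

**Lemma 2.2.** For every $x\in P$ there are fewer than $5n$ dominant cliques.

*Proof.* We first show that two distinct triplets $s,t$ lie together in at most two dominant cliques. We may assume $s=(i,j,k)$ and $t=(i,j',k')$, with $j\ne j'$ and $k\ne k'$. The cliques of class 3 containing both are
$$C_{i'}=\{s,\ t,\ (i',j,k'),\ (i',j',k)\},\qquad i'\ne i.$$
All of them have the companions $D=C((i,j,k'))$ and $D'=C((i,j',k))$. Here $D$ contains $s$, $t$ and every $(i',j,k')$, while $D'$ contains $s$, $t$ and every $(i',j',k)$.

Put $\mu=x_s+x_t\le1$ and $\delta=\max\{x(D),x(D')\}-\mu$. Then
$$\sum_{i'\ne i}\big(x(C_{i'})-\mu\big)\le \big(x(D)-\mu\big)+\big(x(D')-\mu\big)\le2\delta .$$
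All terms on the left are nonnegative. The term of a dominant clique is positive and at least $\delta$, so there are at most two such terms.

Now fix $s$ and sum over the dominant cliques $C$ containing it:
$$\sum_{C\ni s}\big(x(C)-x_s\big)\le2\sum_{t\ne s,\ t\cap s\ne\emptyset}x_t\le6(1-x_s).$$
Each term on the left exceeds $1-x_s$, so $s$ lies in at most five dominant cliques. The sum of $x(C)$ over all dominant cliques is therefore at most $5x(S)=5n$, and each of its terms exceeds 1. ||

**Theorem 2.3.** For every $c$ there is a set $B\subseteq Q$, with fewer than $3n$ cliques of class 2 and fewer than $5n$ of class 3, such that the value of $LP(B)$ is the clique bound.

*Proof.* For $\varepsilon>0$, let $x^\varepsilon$ minimize $cx$ subject to $x\in P$ and $x(C)\le1+\varepsilon$ for all $C\in Q$. Let $B_\varepsilon$ be the set of cliques with $x^\varepsilon(C)=1+\varepsilon$. Each of these is violated, and no clique is violated by more. Hence $B_\varepsilon\subseteq V(x^\varepsilon)$, and the two lemmas bound its size as required.

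The point $x^\varepsilon$ remains optimal when the inequalities outside $B_\varepsilon$, which are slack, are removed. So the value of $LP(B_\varepsilon)$ is at least $cx^\varepsilon$.

Choose a sequence $\varepsilon\to0$ along which $B_\varepsilon$ is a fixed set $B$ and $x^\varepsilon$ converges. The limit lies in $P(Q)$, so the value of $LP(B)$ is at least the clique bound. The reverse inequality follows from $B\subseteq Q$. ||

We now consider two deterministic oblivious rules.

*Rule A.* Add all of $V(x)$.

*Rule B.* Keep a list of cliques, initially empty. If $x$ violates no clique on the list, append $V(x)$ to it. Then add to $F$ the first violated clique on the list.

**Theorem 2.4.** For every $c$, Rule A stops after fewer than $28n$ rounds and fewer than $224n^2$ cuts. Rule B, which adds one cut per round, stops after fewer than $224n^2$ rounds.

*Proof.* We combine Theorem 2.3 with Clarkson's argument [5]. By the perturbation principle we may assume that every $LP(F)$ has a unique optimum; this does not change the solutions found in step 1.

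Take $B$ from Theorem 2.3. The optimum $x^*$ of $LP(Q)$ is then the unique optimum of $LP(B)$. Let $B^+$ consist of $B$ and the companions of its members of class 3, so that $|B^+|<3n+25n=28n$.

Let $x\notin P(Q)$ be a solution found in step 1. Since $cx\le cx^*$ and $x\ne x^*$, the point $x$ violates some $C\in B$. Either $C\in V(x)$, or $C$ is of class 3 and has a companion $D$ with $x(D)>x(C)>1$, in which case $D\in V(x)$. Thus $V(x)$ meets $B^+$.

Every round of Rule A therefore puts a new member of $B^+$ into $F$. Under Rule B, every extension of the list puts a new member of $B^+$ on the list, and the cuts are distinct members of the list. Since $|V(x)|<8n$, both statements follow. ||

## 3. Embedding Linear Systems in AP3

Our examples are easiest to describe with the help of side constraints. A *scheme* consists of:

- three disjoint sets $I_0,J_0,K_0$ of *terminals*, not necessarily of equal size;
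- a set $W\subseteq I_0\times J_0\times K_0$, with a variable $x_s\ge0$ for each $s\in W$;
- a vector $z$ of variables in $[0,1]$, which includes for each terminal $r$ its *load* $w_r$, required to equal $\sum_{s\in W,\ s\ni r}x_s$;
- *side constraints*, each stating that a sum of literals is equal to 1, or is at most 1. A *literal* is $z_v$ or $1-z_v$, and repetitions are allowed.

The *size* of the scheme is the number of terminals and $z$-variables, plus the total number of literals in the side constraints. Note that $|W|$ is not counted.

Let $X$ be the polytope of feasible pairs $(x,z)$. Once the terminals have been placed in $I,J,K$, let
$$X(F)=\{(x,z)\in X\mid x(C\cap W)\le1\ \ \forall\,C\in F\}.$$

For literals $\lambda,\lambda_1,\dots,\lambda_d$, the relation $\lambda_1+\dots+\lambda_d\le\lambda$ becomes a side constraint when $1-\lambda$ is added to both sides. The same is true of the corresponding equation. A relation $\lambda'=(p/q)\lambda$ between literals, with integers $1\le p\le q$, can be written with one new variable $v$ as $qv=\lambda$, $pv=\lambda'$. This contributes $O(q)$ to the size.

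Representations of linear systems by three-index problems are known [7, 13], and the rings below are a variant of the truth-setting components used for 3-dimensional matching in [9]. We need a representation of linear order that creates no violated cliques of its own.

**Proposition 3.1.** There is an absolute constant $\beta$ with the following property. For every scheme and every $n$ at least $\beta$ times its size, the terminals can be placed in $I,J,K$ and a map $\varphi:X\to P$ can be defined so that:

(a) $\varphi(x,z)$ agrees with $x$ on $W$, and is integer whenever $(x,z)$ is.

(b) $\varphi(x,z)$ violates $C\in Q$ if and only if $x(C\cap W)>1$. In that case it vanishes on $C\setminus W$.

(c) For every sequence $f=(f_1,\dots,f_q)$ of linear functions of $(x,z)$ there is a cost vector $c$ such that, for every $F$, if $f$ has a unique lexicographic minimizer $\xi$ on $X(F)$, then $\varphi(\xi)$ is the unique optimum of $LP(F)$.

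The map $\varphi$ does not depend on $f$.

*Proof.* Using slack variables, we may assume that all side constraints are equations and that every $z$-variable occurs in one. Let $N$ be the number of terminals.

*Ports and fillers.* A *port* is a set of three elements, one in each of $I,J,K$, together with a list of literals. We create the following pairwise disjoint ports.

- For each side constraint, a port listing its literals.
- For each terminal $r$, a port consisting of $r$ and two *idle* elements, listing $1-w_r$.
- For $h=1,\dots,N$, a *hub* port listing $1-u_h$, where $u_h\in[0,1]$ is a new variable.

For each terminal $r$ and each hub, form a *filler* triplet from the two idle elements of $r$ and the element of the hub that lies in the same index set as $r$.

*Rings.* Let $v$ be a variable with $d$ occurrences in the lists. Take new elements $i_l,j_l,k_l$, with subscripts modulo $10d$, and the triplets
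$$s_l^+=(i_l,j_l,k_l),\qquad s_l^-=(i_l,j_{l-1},k_{l-2}).$$
Each element lies in exactly one triplet of each sign. The triplet $s^+_l$ meets $s^-_l,s^-_{l+1},s^-_{l+2}$, each in one element.

For the $t$-th occurrence of $v$, delete $s^-_{10t}$ if the literal is $v$, and delete $s^+_{10t}$ if it is $1-v$. Identify the three elements of the deleted triplet with those of the port listing that occurrence. The remaining triplets form the *ring* of $v$.

Before the deletions, the intersection graph of these triplets is connected. The three neighbours of a deleted $s_l^{\pm}$ remain connected to one another through $s^{\pm}_{l-1}$ and $s^{\pm}_{l+1}$. Hence the ring is connected through its non-port elements.

Each of $I,J,K$ has now received the same number of elements, and this number is linear in the size of the scheme. Bring it up to $n$ with disjoint *padding* triplets on new elements. Let $H$ consist of $W$, the fillers, the rings and the padding.

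*The points of $P$ supported in $H$.* For such a point, the padding triplets have value 1. The equations of the non-port elements of a ring say that its positive triplets have a common value $v\in[0,1]$ and its negative triplets have value $1-v$. The rings then cover each port element to the extent of the sum of the literals listed by its port.

The equations of the port elements therefore say exactly that:

- $(x,z)\in X$;
- the fillers of each terminal $r$ have total value $w_r$;
- the fillers through each element of hub $h$ have total value $u_h$.

Conversely, every $(x,z)\in X$ extends to such a point. The loads in each of $I_0,J_0,K_0$ add up to $x(W)\le N$. So we may choose any $u$ with $\sum_h u_h=x(W)$, and then solve three transportation problems for the fillers.

Let $\varphi(x,z)$ be the extension in which $u$, followed by the filler values in a fixed order, is lexicographically smallest. If $(x,z)$ is integer, this $u$ is integer, and the filler values form vertices of transportation polytopes with integer margins. This proves (a).

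*Cliques.* We claim that a pairwise intersecting family $G\subseteq H$ not contained in $W$ has a common element.

A ring triplet contains a port element only if it was a neighbour of a deleted triplet, whose subscript is then within 2 of its own. This has two consequences. First, a ring triplet contains at most one port element. Second:

(*) If two distinct triplets of one ring have subscripts within 4 of each other and both contain port elements, then they are disjoint.

Indeed, they were neighbours of the same deleted triplet. So they have the same sign and contain different elements of the port.

Suppose $G$ contains two ring triplets $g,g'$ sharing a non-port element. They have opposite signs, so no third triplet meets both in non-port elements. By (*), they do not both contain port elements. A third triplet meeting $g'$ in a non-port element and $g$ in a port element would, together with $g$, contradict (*); the same holds with $g$ and $g'$ exchanged. Thus $G=\{g,g'\}$.

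If $G$ contains a ring triplet $g$ but no such pair, then all other members of $G$ contain the single port element of $g$.

Suppose $G$ contains a filler and no ring triplet. Fillers are disjoint from the triplets of $W$, so $G$ consists of fillers. These intersect like the edges of a bipartite graph between terminals and hub elements, so $G$ has a common element. Finally, padding triplets meet no other triplet of $H$. This proves the claim.

Applying the claim to $G=C\cap H$, we see that a point of $P$ supported in $H$ can violate $C$ only if $C\cap H\subseteq W$. This gives (b). It also shows that the points of $P(F)$ supported in $H$ are precisely the extensions of the points of $X(F)$.

For (c), read each variable off a positive triplet of its ring. Apply the perturbation principle to the sequence consisting of $x(S\setminus H)$, then $f_1,\dots,f_q$, then $u_1,\dots,u_N$, and then the filler values. ||

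Below, $f$ will consist of $O(n)$ functions with coefficients $0,\pm1$. The vertices of $P(F)$ are determined by 0-1 systems of order $n^3$, so by Cramer's rule the resulting costs can be taken to have encoding length polynomial in $n$.

## 4. Choosing a Most Violated Clique

We construct an instance on which the method counts in binary, in the spirit of the example of Klee and Minty [11] for the simplex method. Since cuts are never removed, each step of the count must use a new clique. The higher digits of the counter will therefore select the six elements of the clique that controls each lower digit.

Fix $L\ge1$. The scheme has *levels* $h=0,1,\dots,L$, with pairwise disjoint sets of terminals. Level $h$ has a variable $a_h$ and a constant
$$\theta_h=\frac14+\frac{h+1}{12(L+1)},\qquad\text{so that}\qquad \frac14<\theta_0<\dots<\theta_L=\frac13 .$$

For $\nu=1,\dots,6$, level $h$ has a set $T_\nu$ of terminals. These are indexed by the 0-1 strings with one digit for each position $d$ such that $1\le d<h$ and $d\equiv\nu \pmod 6$. If there is no such position, $T_\nu$ is a singleton. We put $T_1,T_4$ in $I_0$, $T_2,T_5$ in $J_0$, and $T_3,T_6$ in $K_0$. The triplets of $W$ at this level are those of
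$$(T_1\times T_2\times T_3)\cup(T_1\times T_5\times T_6)\cup(T_4\times T_2\times T_6)\cup(T_4\times T_5\times T_3).$$

For $h\ge1$, a string $\sigma\in\{0,1\}^{h-1}$ selects by restriction one terminal in each $T_\nu$. These six terminals span exactly four triplets of $W$, which form a clique $C_h(\sigma)$ of class 3. Level 0 consists of a single such clique, $C_0$.

The side constraints at level $h$ are as follows.

(4.1) The total load of $T_\nu$ is $1-(1-2\theta_h)a_h$ for $\nu=1,2,3$, and $2\theta_ha_h$ for $\nu=4,5,6$.

(4.2) For each position $d$ used by $T_\nu$, the terminals of $T_\nu$ with digit 1 in position $d$ have total load at most $a_d$. Those with digit 0 have total load at most $1-a_d$.

(4.3) $a_h\le a_0$.

To write these economically, introduce for each prefix of an index string a variable for the total load of the terminals with that prefix. For a proper prefix, require this variable to be the sum of the variables of its two extensions. The two constraints (4.2) for the $e$-th position of $T_\nu$ then involve $2^e$ prefix variables in all. So $T_\nu$ contributes $O(|T_\nu|+L)$ to the size. Since $|T_\nu|\le2^{\lceil h/6\rceil}$, the scheme has size $O(2^{L/6})$.

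The objective is to maximize $(a_0,a_1,\dots,a_L)$ lexicographically.

Consider a point of $X$ at which $a_1,\dots,a_{h-1}$ are all 0 or 1, and write $C_h$ for $C_h(a_1,\dots,a_{h-1})$. By (4.2), the only triplets of level $h$ that can be positive are those of $C_h$. By (4.1), the one in $T_1\times T_2\times T_3$ has value $1-(1-\theta_h)a_h$, and the other three have value $\theta_ha_h$. The same holds at level 0. Hence

$$x(C_h)=1+(4\theta_h-1)a_h. \tag{4.4}$$

In particular, every 0-1 vector $a$ satisfying (4.3) extends to exactly one point $\xi(a)\in X$. At this point, a level with $a_h=0$ has a single positive triplet, of value 1. A level with $a_h=1$ has four, each of value $\theta_h\le1/3$.

A clique meets $W$ in at most one level, so to be violated it must contain all four positive triplets of a level. By Proposition 3.1(b), the cliques violated by $\varphi(\xi(a))$ are therefore exactly the $C_h$ with $a_h=1$.

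**Lemma 4.1.** For $F\subseteq Q$ define a 0-1 vector $a(F)$ as follows. If $C_0\in F$, let $a(F)=0$. Otherwise let $a_0=1$ and, for $h=1,\dots,L$ in turn, let $a_h=0$ if and only if $C_h(a_1,\dots,a_{h-1})\in F$. Then $\xi(a(F))$ is the unique lexicographic optimum on $X(F)$.

*Proof.* None of the cliques violated at $\xi(a(F))$ is in $F$, so this point lies in $X(F)$. Suppose a point of $X(F)$ agrees with $a(F)$ in $a_0,\dots,a_{h-1}$. If $a_h(F)=0$, then (4.4) or (4.3) forces $a_h=0$. Otherwise $a_h\le1=a_h(F)$. By induction every optimum has $a=a(F)$, and this determines the point. ||

**Theorem 4.2.** There is a constant $\gamma>0$ such that for all sufficiently large $n$ some instance of AP3 of order $n$ has the following properties.

(a) The cutting plane method takes at least $\gamma n^6$ rounds if each round adds one most violated clique, or adds the clique found by the procedure of [2].

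(b) There is a clique $C_0$, violated in each of these rounds, such that the unique optimum of $LP(\{C_0\})$ is integer.

*Proof.* Take $L$ as large as Proposition 3.1 permits, so that $2^L=\Omega(n^6)$. Let $c$ be the cost vector that the proposition provides. By Lemma 4.1, the unique optimum of $LP(F)$ is $\varphi(\xi(a(F)))$.

No clique of class 2 is ever violated. Among the violated cliques $C_h$, the one with the largest $h$ has both the strictly largest violation and the strictly largest components. Both rules therefore choose it.

Read $a_1\dots a_L$ as a binary number. Initially $a_0=1$ and the number is $2^L-1$. We show by induction that, while the number is positive, each round decreases it by one.

Let the current string be $\sigma10\dots0$, with its last 1 in position $h$. The round adds $C_h(\sigma)$, so the next string begins with $\sigma0$. For every clique $C_{h'}(\sigma')$ in $F$, the string $\sigma'$ is a prefix of the current string or of an earlier one. By induction none of those strings is smaller than the current one, so none begins with $\sigma0$. Thus $F$ contains no $C_{h'}(\sigma')$ with $\sigma'$ beginning with $\sigma0$. The next string is therefore $\sigma01\dots1$, as claimed.

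After $2^L-1$ rounds only $C_0$ is violated, and one more round adds it. This proves (a). Part (b) follows from Proposition 3.1(a), since $a(\{C_0\})=0$ and $\xi(0)$ is integer. ||

No rule can take more than $|Q|$ rounds, so the worst case for these two rules is $\Theta(n^6)$. Adding a bounded number of most violated cliques per round does not change the exponent.

**Corollary 4.3.** If each round adds the $k$ most violated cliques and $n/k$ is sufficiently large, then some instance of order $n$ requires $\Omega((n/k)^6)$ rounds.

*Proof.* Take $k$ disjoint copies of the scheme and concatenate their objectives. The size is $O(k2^{L/6})$. A clique meets $W$ in at most one copy, so Lemma 4.1 applies to each copy separately. When all copies are in the same state, the $k$ most violated cliques are the most violated clique of each copy. The copies therefore move together for $2^L$ rounds. ||

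## 5. Lower Bounds for Arbitrary Rules

We now show that the bounds of section 2 are optimal up to constant factors. In the instances below the method passes through $m=\Theta(n)$ phases. Each phase presents a new set of violated cliques, and only one of them ends the phase. The costs determine which one it is, and the solutions do not reveal it in advance.

The scheme has terminals $r_1,\dots,r_{2m}\in I_0$ and $k^*_1,\dots,k^*_m\in K_0$. It also has *cells* $g=0,\dots,m-1$, each with its own terminals
$$i_g\in I_0,\qquad j_g,j'_g,j''_g\in J_0,\qquad k_g,k'_g,k''_g\in K_0 .$$
The triplets of cell $g$ are, for $p=1,\dots,2m$:

- those of the class 3 clique
$$C(g,p)=\{(i_g,j_g,k_g),\ (i_g,j'_g,k'_g),\ (r_p,j_g,k'_g),\ (r_p,j'_g,k_g)\},$$
the last two of which are the *working* triplets at $p$;
- the *resting* triplet at $p$, namely $(r_p,j''_g,k''_g)$;
- the *retiring* triplets $(r_p,j''_g,k^*_t)$, $t=1,\dots,m$.

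There are variables $a_0,\dots,a_{m-1}$ and $b_1\ge b_2\ge\dots\ge b_m$. The load of $k''_g$ is free. The other loads are prescribed as follows, where $t=1,\dots,m$.

| Terminal | Load |
|---|---|
| $i_g,\ j_g,\ k_g$ | $1-a_g/3$ |
| $j'_g,\ k'_g$ | $2a_g/3$ |
| $j''_g$ | $2(1-a_g)/3$ |
| $r_t$ | $2(1-b_t)/3$ |
| $r_{m+t},\ k^*_t$ | $2b_t/3$ |

The scheme has size $O(m)$. The first two rows of the table are equivalent to

$$x_{i_gj_gk_g}=1-\frac{2a_g}3,\qquad x_{i_gj'_gk'_g}=\sum_px_{r_pj_gk'_g}=\sum_px_{r_pj'_gk_g}=\frac{a_g}3. \tag{5.1}$$

Consequently:

(5.2) If all positive working triplets of cell $g$ are at $p$, then $x(C(g,p))=1+a_g/3$.

Let $y_{gp}$ be the total value of the triplets of cell $g$ that contain $r_p$. By (5.1) and the load of $j''_g$, we have $\sum_py_{gp}=2/3$ for every $g$. Put
$$\Phi_t=\sum_{g}\ \sum_{p<g+t}y_{gp},\qquad t=1,\dots,m+1 .$$

The objective depends on a bijection $\pi:\{1,\dots,m\}\to\{0,\dots,m-1\}$. Let $Z_\pi\subseteq W$ consist, for each $t$ and $g=\pi(t)$, of the following triplets of cell $g$:

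- its working triplets at all $p>g+t$;
- its resting triplets at all $p\ge g+t$;
- its retiring triplets that do not contain $k^*_t$.

We minimize lexicographically the sequence

$$x(Z_\pi),\ \ \Phi_1,\ b_1,\ \ \Phi_2,\ b_2,\ \dots,\ \Phi_m,\ b_m,\ \ \Phi_{m+1},\ \ -\sum_ga_g. \tag{5.3}$$

Call $C(\pi(t),\pi(t)+t)$ the $t$-th *key*. The *phase* $\tau$ of a set $F\subseteq Q$ is the least $t$ whose key is not in $F$, or $m+1$ if $F$ contains all keys.

Define a point $\xi_\pi(F)$ as follows. Let $b_t=1$ for $t<\tau$ and $b_t=0$ for $t\ge\tau$. Of the terminals $r_p$, cell $g$ uses only $r_{g+\tau}$, and it is in one of three states.

- *Retired*, if $g=\pi(t)$ with $t<\tau$. Then $a_g=0$, and $(r_{g+\tau},j''_g,k^*_t)$ has value $2/3$.
- *Resting*, if it is not retired and $C(g,g+\tau)\in F$. Then $a_g=0$, and its resting triplet at $g+\tau$ has value $2/3$.
- *Active*, otherwise. Then $a_g=1$, and the four triplets of $C(g,g+\tau)$ have value $1/3$.

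In the first two states $(i_g,j_g,k_g)$ has value 1. All other triplets have value 0.

**Lemma 5.1.** For every $F\subseteq Q$, the point $\xi=\xi_\pi(F)$ is the unique lexicographic minimizer of (5.3) on $X(F)$. The cliques violated by $\varphi(\xi)$ are exactly the $C(g,g+\tau)$ with $g$ active.

*Proof.* For the given $b$, the terminals $r_p$ with nonzero prescribed load are $r_\tau,\dots,r_{\tau+m-1}$, and each is used by one cell to the extent $2/3$. The other loads are immediate, so $\xi\in X$.

The support of $\xi$ in $W$ splits into pieces on disjoint sets of elements. Each piece is a single triplet or the clique of an active cell. As in section 4, this gives the second statement, and hence $\xi\in X(F)$.

We check that $x(Z_\pi)=0$ at $\xi$. Let $g=\pi(t)$. If cell $g$ is retired, it uses $k^*_t$. If it is active, then $\tau\le t$. If it is resting, then $\tau<t$, because the $\tau$-th key is not in $F$. In each case it avoids $Z_\pi$. Note also that $\Phi_t=0$ at $\xi$ for all $t\le\tau$.

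Now let $\xi'$ be any lexicographic minimizer. As long as $\xi'$ agrees with $\xi$ on the earlier terms of (5.3), its next term is at most that of $\xi$. In particular $x(Z_\pi)=0$ at $\xi'$.

Let $t<\tau$, and suppose the two points agree on all terms before $\Phi_t$. Then $\Phi_t=0$ at $\xi'$, so cell $g=\pi(t)$ uses no $r_p$ with $p<g+t$. Since it also avoids $Z_\pi$, its positive working triplets are all at $g+t$, and its resting triplets vanish. The $t$-th key is in $F$, so (5.2) gives $a_g=0$. The load $2/3$ of $j''_g$ must then be carried by triplets containing $k^*_t$, and so $b_t=1$.

By induction the two points agree on all terms before $\Phi_\tau$. It follows that at $\xi'$ we have $\Phi_\tau=0$ and, if $\tau\le m$, also $b_\tau=0$. Since the $b_t$ are nonincreasing, $\xi'$ and $\xi$ have the same $b$, and hence the same loads on all $r_p$ and $k^*_t$. Therefore, at $\xi'$,
$$\sum_{g,p}(p-g-\tau)\,y_{gp}=\frac23\sum_{p=\tau}^{\tau+m-1}p-\frac23\sum_{g=0}^{m-1}(g+\tau)=0 .$$
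As $\Phi_\tau=0$, no term on the left is negative. So each cell $g$ uses only $r_{g+\tau}$, and the two points agree on every $\Phi_t$.

We have shown that $a_g=0$ at $\xi'$ for the cells retired in $\xi$. By (5.2), the same holds for the cells resting in $\xi$. The last term of (5.3) then forces $a_g=1$ for the remaining cells. The triplets of the cliques $C(g,p)$ are now determined by (5.1), the retiring triplets by the loads of the $k^*_t$, and the resting triplets by the loads of the $j''_g$. Thus $\xi'=\xi$. ||

**Theorem 5.2.** There is a constant $\gamma>0$ such that for all sufficiently large $n$ there is a finite family of instances of AP3 of order $n$ with the following properties.

(a) For each instance, every $F$ for which $LP(F)$ attains the clique bound has at least $\gamma n$ members. Moreover, every rule, oblivious or not, takes at least $\gamma n$ rounds.

(b) For every oblivious rule, deterministic or randomized, the expected number of cuts is at least $\gamma n^2$ on some instance of the family.

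*Proof.* Take $m$ as large as Proposition 3.1 permits, so that $m=\Theta(n)$. The family has one cost vector for each $\pi$, obtained from (5.3). The scheme and the map $\varphi$ are the same for all $\pi$, and the unique optimum of $LP(F)$ is $\varphi(\xi_\pi(F))$.

(a) If $F$ has phase $\tau\le m$, then this optimum violates the $\tau$-th key. Being unique, it has a value strictly below the clique bound. So any $F$ attaining the bound contains all $m$ keys.

In phase $\tau$ only cliques of the form $C(g,g+\tau)$ are violated, and no later key has this form. A round therefore raises the phase by at most one, and at least $m$ rounds are needed.

(b) First let the rule be deterministic, and choose $\pi$ uniformly at random. The point $\xi_\pi(F)$ is determined by $F$, the phase $\tau$, and $\pi(1),\dots,\pi(\tau-1)$. By induction on the rounds, this gives:

(5.4) If $\pi$ and $\pi'$ agree on $1,\dots,t-1$, then the two runs produce the same solutions and the same cuts, up to and including the first round that adds the $t$-th key of either instance.

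In particular, the cuts added in phase $t$ depend only on $\pi(1),\dots,\pi(t)$.

Fix $\pi(1),\dots,\pi(t-1)$. There remain $q=m-t+1$ equally likely values $g$ of $\pi(t)$. Let $E_g$ be the set of cuts added in phase $t$ when $\pi(t)=g$. Each $E_g$ contains its own key $C(g,g+t)$.

For two distinct values $g,g'$, the round described in (5.4) belongs to phase $t$ of both runs. Hence
$$C(g',g'+t)\in E_g\qquad\text{or}\qquad C(g,g+t)\in E_{g'} .$$
It follows that $\sum_g|E_g|\ge q+\binom q2$, so the expected number of cuts in phase $t$ is at least $(q+1)/2$. Summing over the phases, the expected total is at least
$$\sum_{q=1}^m\frac{q+1}2>\frac{m^2}4 .$$

For a randomized rule we use Yao's averaging argument [14]. The bound holds for each outcome of the random bits, and hence on average over the bits and $\pi$ together. So there is a $\pi$ for which the expected number of cuts exceeds $m^2/4$. ||

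By Theorems 2.4 and 5.2, Rule A is optimal in the worst case, up to constant factors, among all rules in its number of rounds and among oblivious rules in its number of cuts. Among oblivious rules that add one cut per round, the best possible worst case is $\Theta(n^2)$ rounds, attained by Rule B, whereas the procedure of [2] has worst case $\Theta(n^6)$.
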